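# When Is the Uniform Sensing Design Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M\times N$ sensing matrices with unit-normed columns that maximize the smallest singular value over all submatrices of $K$ columns, when $M$ is fixed, $N\to\infty$ and $K/N\to p$. For almost every $p$, we prove that the uniformly distributed design is the unique optimal design in every sufficiently large dimension $M$. This gives the exact optimal value in those dimensions. Nevertheless, in every dimension the fractions $p$ for which the uniform design is optimal form a *nowhere dense* set. Low dimensions behave differently: for almost every $p$, the uniform design is locally optimal when $M\ge7$ and is not even locally optimal when $M\le4$.

## I. Introduction

A signal $x\in\mathbb R^M$ is observed by $N$ sensors. Sensor $i$ reports $\langle a_i,x\rangle$ plus noise, where $a_i$ lies on the unit sphere $S$. Only $K$ sensors survive, and the designer of $A=[a_1,\dots,a_N]$ does not know which. If $I$ is the surviving set and $e$ is the noise, the least squares error can be as large as $\|e\|_2/\sigma_{\min}(A_I)$. So the design problem is to maximize
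$$W_K(A)=\min_{|I|=K}\lambda_{\min}(A_IA_I^T).$$
Achanta, Dasgupta and Xu [1] solved it for $M=2$ and $K=3$, where it is equivalent to minimizing the worst condition number. They found that equally spaced sensors are usually not optimal. We ask when a uniform spread is optimal in an arbitrary dimension, if a fraction $p\in(0,1)$ of a large network survives.

A *design* is a probability measure $\mu$ on $S$ that is invariant under $a\mapsto-a$. Define
$$F_\mu(x)=\min_{0\le f\le1,\ \int f d\mu=p}\int f(a)\langle a,x\rangle^2d\mu(a),\qquad \Phi_p(\mu)=\min_{x\in S}F_\mu(x).$$
If $\mu_A$ is the empirical measure of the vectors $\pm a_i$, then $W_K(A)=N\Phi_{K/N}(\mu_A)$. The number $F_\mu(x)$ is the integral over $(0,p)$ of the quantile function of $\langle a,x\rangle^2$. So $\Phi_p(\mu)$ is Lipschitz in $p$, and in $\mu$ for the Wasserstein distance. The designs form a weakly compact set, and each is a limit of measures $\mu_A$. Hence
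$$\frac1N\max_AW_K(A)\longrightarrow\max_\mu\Phi_p(\mu)\qquad(N\to\infty,\ K/N\to p).$$

Let $\sigma$ be the uniform design. Under $\sigma$, the variable $\langle a,x\rangle$ has density $w(s)=w(0)(1-s^2)^{(M-3)/2}$, and
$$\Phi_p(\sigma)=\int_{-t}^ts^2w(s)\,ds,\qquad\text{where}\quad\int_{-t}^tw(s)\,ds=p. \tag{I.1}$$
Let $U_M$ be the set of $p$ for which $\sigma$ maximizes $\Phi_p$. It is closed in $(0,1)$. We prove the following.

- For every $M\ge2$, $U_M$ is nowhere dense. For $M\le4$ it has measure zero (Theorem III.1).
- For $M\ge7$ and almost every $p$, $\sigma$ is a strict local maximizer in the weak topology (Theorem IV.1).
- For almost every $p$ and all $M\ge M_0(p)$, $\sigma$ is the unique global maximizer (Theorem V.1, the main result).

Thus in high dimensions $U_M$ has measure close to $1$ but contains no interval.

The quantity $W_K(A)$ is the lower bound of a numerically erasure-robust frame [2], [3], and it controls the quantile Kaczmarz method. Steinerberger [4] asked whether random matrices attain its best constant as the dimension tends to infinity. The sharp constant in that limit is treated in [5, Sec. 7]. Such a limit cannot detect $U_M$, because it allows a factor $1+o(1)$ in $M$. Here the dimension is fixed and the comparison is exact.

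The mechanism is a small divisor problem. Vanishing and small multipliers of spherical transforms appear in [6]–[9], in linear problems of inversion and discrepancy. Our problem is nonlinear, and the competing designs may be singular measures.

## II. Derivation of the Gain over the Uniform Design

Throughout, $k,l,m$ are even integers at least $2$, and
$$\alpha=(M-2)/2,\qquad t=\sin r\quad(0<r<\pi/2),\qquad \kappa=0.001.$$
We keep $p$ in a compact subinterval of $(0,1)$. Positive constants $c,C$ may depend on this interval, and after Lemma II.1 also on $p$. Except in Section III, they do not depend on $M$. We write $X\lesssim Y$ for $X\le M^{CM}Y$. Norms of functions on $S$ refer to $\sigma$. For an angle $\phi$, $\|\phi\|$ is its distance to $\pi\mathbb Z$.

By the Gaussian limit of $w$, we have $t\asymp M^{-1/2}$. Also, for some constant $\eta_0\in(0,1)$, we have $1-s^2\ge c$ and $w(s)\asymp\sqrt M$ when $|s|\le(1+\eta_0)t$.

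Fix a design $\mu$, let $\nu=\mu-\sigma$, and put $H_\mu(x,s)=\mu\{a:|\langle a,x\rangle|\le s\}$. Define $H_\nu$ in the same way. The usual cutoff formula for a trimmed mean is
$$F_\mu(x)=\max_{s\ge0}\int_0^s2\tau\,(p-H_\mu(x,\tau))\,d\tau .$$
The maximum is attained at $s^*(x)=\inf\{s:H_\mu(x,s)\ge p\}$. Splitting the integral at $t$ gives
$$F_\mu(x)-\Phi_p(\sigma)=R(x)-u(x), \tag{II.1}$$
where
$$u(x)=\int(t^2-\langle a,x\rangle^2)_+\,d\nu(a),\qquad R(x)=\max_{s\ge0}\int_t^s2\tau\,(p-H_\mu(x,\tau))\,d\tau .$$
The function $u$ is linear in $\nu$, has mean zero, and satisfies $|u|\le t^2$. The gain $R\ge0$ is roughly quadratic in $v(x)=H_\nu(x,t)$.

We use standard facts on Gegenbauer polynomials [10]. Let $P_k$ be the orthogonal polynomial for $w$ with $P_k(1)=1$. Let $d_k$ be the dimension of the space of spherical harmonics of degree $k$. Every such harmonic satisfies $\|f\|_\infty\le\sqrt{d_k}\|f\|_2$. Put
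$$y_k(x)=\int P_k(\langle a,x\rangle)\,d\mu(a),\qquad b_k=\int y_k\,d\mu=d_k\|y_k\|_2^2\in[0,1].$$
Then $|y_k|\le\sqrt{b_k}$. We measure the distance from $\mu$ to $\sigma$ by
$$b=\sup_kb_k\qquad\text{and}\qquad E=\sum_kb_k/k^2<1 .$$
Both vanish only at $\mu=\sigma$, and $E$ is weakly continuous.

Let $\lambda_k=\int(t^2-s^2)_+P_kw\,ds$ and $\beta_k(s)=\int_{-s}^sP_kw$. The Funk–Hecke formula gives
$$u=\sum_kd_k\lambda_ky_k,\qquad H_\nu(\cdot,s)=\sum_kd_k\beta_k(s)y_k, \tag{II.2}$$
$$\lambda_ky_k(x)=\int u(x')P_k(\langle x,x'\rangle)\,d\sigma(x'),\qquad\lambda_kb_k=\int uy_k\,d\sigma. \tag{II.3}$$

With $n_k=k(k+2\alpha)$, we have $((1-s^2)wP_k')'=-n_kwP_k$. Therefore
$$\beta_k(s)=-\frac{2(1-s^2)w(s)P_k'(s)}{n_k},\qquad\frac{d\lambda_k}{dt}=2t\beta_k(t). \tag{II.4}$$
Green's identity for $P_k$ and the eigenfunction $s^2-1/M$ gives, for $k\ge4$,
$$\lambda_k=-\frac{4(1-t^2)w(t)}{n_k-2M}\left(tP_k(t)+\frac{(1-Mt^2)P_k'(t)}{n_k}\right). \tag{II.5}$$

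In rising factorials, $P_{2j}(0)=(-1)^j(\frac12)_j/(\alpha+\frac12)_j$. For $M\ge3$ it follows that
$$d_{2j}P_{2j}(0)^2=\frac{2j+\alpha}{\alpha}\,\frac{(\alpha)_j(\frac12)_j}{j!\,(\alpha+\frac12)_j}\asymp\sqrt{\frac1\alpha+\frac1j}. \tag{II.6}$$
For $M=2$ the left side equals $2$. The function $P_k^2+(1-s^2)P_k'^2/n_k$ has derivative $4\alpha sP_k'^2/n_k$, so
$$P_k(0)^2\le P_k^2+(1-s^2)P_k'^2/n_k\le P_k(0)^2(1-s^2)^{-2\alpha}. \tag{II.7}$$
By (II.4), (II.6) and (II.7), $d_k\beta_k(s)^2\le CM/k^2$. Bessel's inequality gives $\sum_kd_k\beta_k(s)^2\le1$. Hence, for every $s$,
$$\|H_\nu(\cdot,s)\|_2^2\le\min(b,\ CME). \tag{II.8}$$

Next we normalize the multipliers by writing $\lambda_k=\Theta k^{-\alpha-2}\gamma_k$, where
$$\Theta=-2^{\alpha+2}\pi^{-1/2}\Gamma(\alpha+\tfrac12)\,t\,w(t)\cos^{2-\alpha}r,\qquad|\Theta|^{\pm1}\lesssim1 .$$
The function $f(r)=\cos^\alpha r\,P_k(\sin r)/P_k(0)$ solves
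$$f''+\big((k+\alpha)^2-\alpha(\alpha-1)\sec^2r\big)f=0,\qquad f(0)=1,\quad f'(0)=0 .$$
For $k\ge M^2$, variation of constants shows that $f$ and $f'/k$ are within $O(M^2/k)$ of $\cos((k+\alpha)r)$ and $-\sin((k+\alpha)r)$. Substituting into (II.4) and (II.5), and using Stirling's formula for $P_k(0)$, we get
$$\begin{aligned}\gamma_k&=(-1)^{k/2}\cos((k+\alpha)r)+O(M^2/k),\\ \frac{d\lambda_k}{dr}&=-\Theta k^{-\alpha-1}\left[(-1)^{k/2}\sin((k+\alpha)r)+O(M^2/k)\right].\end{aligned} \tag{II.9}$$

Finally, let $\ell_k=\sqrt{d_k}\,|\lambda_k|/t^2$. We call $p$ *typical* if there is a $C$ such that the following hold for all $M\ge2$.

- **(T1)** For every $k$, $\ell_k\ge(kM)^{-C}$ and $\liminf_{M\to\infty}\ell_k>0$.
- **(T2)** $\sum_kk^{-1-\kappa}/|\gamma_k|\le M^{CM}$.
- **(T3)** $\|2jr\|\ge M^{-C}j^{-1-\kappa}$ for all integers $j\ge1$.

**Lemma II.1.** *Almost every $p$ is typical.*

**Proof.** By (II.4), (II.5) and (II.7),
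$$|\lambda_k|+|d\lambda_k/dt|\ge(kM)^{-C}|P_k(0)|.$$
For $k=2$ this follows from (II.4) alone. The derivative has at most $k$ zeros. So the set of $p$ with $\ell_k\le\eta$ has measure at most $(kM)^C\eta$. The Borel–Cantelli lemma over the pairs $(k,M)$ gives the first part of (T1).

Let $Z$ be standard normal, with $\Pr(|Z|\le\tau)=p$. As $M\to\infty$, $\ell_k$ tends to $\tau^{-2}|\mathbb E(\tau^2-Z^2)_+h_k(Z)|$, where $h_k$ is the orthonormal Hermite polynomial. This expectation is analytic in $\tau$ and is not identically zero. That gives the second part.

The set of $p$ with $|\gamma_k|\le\eta$ has measure $\lesssim\eta$. For $k\le CM^2$ this follows from the estimate for $\ell_k$. For larger $k$ and $\eta\le1/4$, (II.9) places the set in $O(k)$ intervals on which $|d\lambda_k/dr|\ge|\Theta|k^{-\alpha-1}/2$, which gives the same bound. Thus $\int|\gamma_k|^{-\vartheta}dp\lesssim1$ for a fixed $\vartheta\in(1/(1+\kappa),1)$. By subadditivity, the $\vartheta$-th power of the sum in (T2) has integral $\lesssim1$. Markov's inequality and Borel–Cantelli over $M$ give (T2).

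The set where $\|2jr\|\le\eta$ has measure at most $C\sqrt M\eta$, so (T3) also follows from Borel–Cantelli. ∎

## III. $M\ge2$, $p$ in an Open Dense Set

When $\lambda_k$ is small, a harmonic of degree $k$ contributes much to the gain $R$ and little to the loss $u$. This happens on a dense set of fractions.

**Theorem III.1.** *For every $M\ge2$, the set $U_M$ is nowhere dense. If $M\le4$, then for almost every $p$ there are designs with $\Phi_p(\mu)>\Phi_p(\sigma)$ whose densities are polynomials arbitrarily close to $1$ in the uniform norm.*

**Proof.** Constants in this proof may depend on $M$. We first construct the better designs.

**Lemma III.2.** *Let $p_0$ be typical. Suppose that, along a sequence $k\to\infty$, we have $p_k=p_0+O(k^{-2})$ and $\gamma_k(p_k)=o(k^{-\alpha})$. Let $0<\epsilon<1/2$. For large $k$ in the sequence, there is an even polynomial $h$ with mean zero and $|h|\le2\epsilon$ such that $\Phi_{p_k}((1+h)\sigma)>\Phi_{p_k}(\sigma)$.*

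**Proof.** All multipliers are evaluated at $p_k$. Put $D=k^{0.55}$. By (II.9), $|d\gamma_l/dp|\le Cl$ and $|\beta_l(t)|\le Cl^{-\alpha-1}$. By (T2), $|\gamma_l(p_0)|\ge cl^{-1-\kappa}$. So $\gamma_l(p_k)/\gamma_l(p_0)\to1$ uniformly for $l\le D$, and
$$\sum_{l\le D}1/|\gamma_l|\le CD^{1+\kappa}.$$
Since $\cos((k+\alpha)r)\to0$, (II.9) gives $|\beta_k(t)|\asymp k^{-\alpha-1}$ and $|\gamma_{2k}|\to|\cos(\alpha r(p_0))|$. This limit is nonzero, because $r(p_0)/\pi$ is irrational by (T3).

Let $z=x_1+ix_2$ and define
$$f=\operatorname{Re}z^k,\qquad f_2=\operatorname{Re}z^{2k},\qquad q=2^{\alpha+1}|z|^{2k}-|z|^k .$$
The functions $f$ and $f_2$ are harmonics, and $2^{\alpha+1}f_2+q=2^{\alpha+2}f^2-|z|^k$. Since
$$\int|z|^m\,d\sigma=\frac{(m/2)!}{(M/2)_{m/2}}\sim c_Mm^{-\alpha}, \tag{III.1}$$
the mean $\bar q$ of $q$ is positive and of order $k^{-\alpha}$, and $\|q\|_2\le Ck^{-\alpha/2}$.

Let $q_l$ be the component of $q$ of degree $l$. For a simple random walk $X_m$ we have $\cos^m\vartheta=\mathbb E\cos(X_m\vartheta)$. Take $\cos\vartheta=|z|$ and discard the event $|X_m|>D$, as in the Newman–Rivlin approximation of monomials. This approximates $q$ within $Ce^{-ck^{0.1}}$ by a polynomial of degree at most $D$. As $q$ has degree at most $2k$, we get $\sum_{l>D}\|q_l\|_\infty=o(\bar q)$.

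For a small constant $\epsilon'>0$, put $\eta=\epsilon'k^{-2\alpha-2}$ and
$$h=\epsilon f+\eta\Big(\frac{2^{\alpha+1}f_2}{\lambda_{2k}}+\sum_{l\le D}\frac{q_l}{\lambda_l}\Big).$$
Then $|h-\epsilon f|\le C\eta(k^{\alpha+2}+D^{2\alpha+3+\kappa})\le C\epsilon'$, so $|h|\le2\epsilon$. Since $\lambda_k=o(\eta)$ and $|f|\le|z|^k$, the design $(1+h)\sigma$ satisfies
$$u=\epsilon\lambda_kf+\eta\big(2^{\alpha+2}f^2-|z|^k-\bar q+o(\bar q)\big)\le\eta\big(2^{\alpha+2}f^2-\bar q/2\big).$$
Also $v=\epsilon\beta_k(t)f+v_2$, where
$$|v_2|\le C\eta\big(k+k^{-\alpha/2}D^{\alpha+2+\kappa}\big).$$
The second term is absent when $M=2$, since $q$ is then constant. In all cases $v_2^2\le C\epsilon'\eta\bar q$.

The density is at most $2$, so $H_\mu(x,\cdot)$ is $C$-Lipschitz near $t$. Taking $s=t-cv(x)$ in the definition of $R$ gives $R\ge cv^2$. Hence
$$R-u\ge(c\epsilon^2-C\epsilon')k^{-2\alpha-2}f^2+(\tfrac12-C\epsilon')\eta\bar q .$$
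For small $\epsilon'$ this is at least $\eta\bar q/4$ everywhere. The lemma follows from (II.1). ∎

*(Nowhere density)* Chebyshev's theorem [11, Thm. 440] says that if $\vartheta$ is irrational and $\vartheta'$ is real, then $j\vartheta-\vartheta'$ is within $3/j$ of an integer for infinitely many $j\ge1$. So for typical $p_0$ we have $|\cos((k+\alpha)r(p_0))|\le C/k$ for infinitely many even $k$. By (II.9), $\gamma_k$ then changes sign at a point $p_k$ with $|p_k-p_0|\le C/k^2$. Here $C$ is uniform on compact intervals.

Lemma III.2 shows that $p_k\notin U_M$ for large $k$. Typical points are dense and $U_M$ is closed, so $U_M$ is nowhere dense.

*(The case $M\le4$)* We have just seen that almost every $p$ is within $C/k^2$ of a zero of $\gamma_k$ for infinitely many $k$. Cassels' lemma [12, Lemma 9] states that, for intervals whose lengths tend to zero, scaling all lengths by a fixed factor does not change the measure of their limsup. (This use of it follows a remark of Ramírez in [8].) So $C$ can be replaced by any positive constant.

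Thus, for almost every $p$, $\gamma_k(p)=o(1/k)$ along a sequence. Since $\alpha\le1$, Lemma III.2 applies with $p_k=p$. ∎

## IV. $M\ge7$, $p$ Is Typical

Call a design $\mu\ne\sigma$ a *competitor* if $\Phi_p(\mu)\ge\Phi_p(\sigma)$. We now exclude competitors near $\sigma$. The dependence on $M$ will be needed in Section V.

**Theorem IV.1.** *Let $p$ be typical. There is a $C$ such that, for every $M\ge7$, every competitor satisfies $E\ge M^{-CM}$. In particular, $\sigma$ is a strict local maximizer of $\Phi_p$ in the weak topology.*

**Proof.** Let $\mu$ be a competitor. Put $\delta=\|u\|_1$ and $\Lambda=E^{-1/M}>1$. We must show that $\Lambda\le M^C$.

### A. (The Linear Term Is Quadratically Small)

**Lemma IV.2.** *If $\|H_\nu(\cdot,s)\|_2^2\le V$ for all $s$, then $\delta\le Ct^2V\sqrt{\log(2+1/V)}$.*

**Proof.** Let $\xi(x)=|s^*(x)-t|/t$ and $0<\eta\le\eta_0$. If $\xi(x)>\eta$, then $|H_\nu(x,s)|\ge c\eta$ at one of the points $s=(1\pm\eta)t$. Hence $\sigma(\xi>\eta)\le CV/\eta^2$. Integrating gives
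$$\|\min(\xi,\eta_0)\|_2^2\le CV\log(2+1/V).$$
Monotonicity of $H_\mu$ gives $R\le|v|\,|s^{*2}-t^2|$. A competitor has $u\le R$ by (II.1), and also $u\le t^2$. So
$$u\le Ct^2|v|\min(\xi,\eta_0)+t^2\mathbf 1_{\xi>\eta_0}.$$
Since $u$ has mean zero, $\delta=2\int u_+\,d\sigma$. Now apply Cauchy–Schwarz. ∎

Together with (II.8), the lemma gives
$$\delta\lesssim E\Lambda^\kappa=\Lambda^{-M+\kappa}. \tag{IV.1}$$

### B. (High Degrees Carry Little Energy)

**Lemma IV.3.** $E\le2\sum_{k\le CM\Lambda}b_k/k^2$.

**Proof.** For $0<h\le1$, consider the normalized Poisson kernel
$$Q_h(s)=\Big(1+\frac{2(1-h)(1-s)}{h^2}\Big)^{-M/2}=\sum_{j\ge0}\pi_j(h)P_j(s),\qquad\pi_j(h)=\frac{d_j(1-h)^jh^{M-1}}{2-h}.$$
It increases with $h$. Since $\mu$ is positive, so does
$$G(h)=\iint Q_h(\langle a,a'\rangle)\,d\mu\,d\mu=\pi_0(h)+\sum_k\pi_k(h)b_k .$$
The beta integral gives
$$\int_0^1(2-h)\pi_k\,dh=\frac{(M-1)(2k+M-2)}{(k+M)(k+M-1)(k+M-2)}\asymp\frac M{(k+M)^2}.$$
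Averaging $G$ over $[1/(2\Lambda),1/\Lambda]$, we get
$$G(1/(2\Lambda))\le\Lambda^{1-M}+CM\Lambda E\le CM\Lambda E.$$

Now let $k>L\ge4M\Lambda$. The beta distribution with parameters $(M,k+1)$ has mean at most $M/L$. So $\int_0^{2M/L}\pi_k\,dh\ge cM/k^2$ by Markov's inequality. Therefore
$$\sum_{k>L}\frac{b_k}{k^2}\le\frac CM\int_0^{2M/L}G\,dh\le\frac{CM\Lambda E}L .$$
Take $L$ to be a large multiple of $M\Lambda$. ∎

### C. (A Bound Without Small Divisors)

By (II.3), $|y_k|\le\delta/|\lambda_k|$. This is too weak for $k$ near $\Lambda$. The next lemma uses the positivity of $\mu$ to improve it.

**Lemma IV.4.** *For all $k$, we have $\|y_k\|_\infty\lesssim B(k)$, where $B(k)=k^{-1-1.008\alpha}(1+k/\Lambda)^M$.*

**Proof.** Fix $x\in S$ and put $\theta(a)=\arccos|\langle a,x\rangle|$. We will form a trigonometric polynomial from the numbers $y_l(x)$ with $l$ near $k$. Positivity makes it small near zero. The smallness of $u$ makes its modulus nearly invariant under a rotation, so it is small everywhere.

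*(Mass of small caps)* We have $Q_h(\cos\theta)\ge2^{-M/2}$ for $\theta\le h$. Using $|y_k|\le\delta/|\lambda_k|$, $d_k\lesssim k^{2\alpha}$ and (T2), we get
$$\mu(\theta\le h)\lesssim h^{M-1}\Big(1+\delta\sum_k\frac{k^{3\alpha+2}e^{-hk}}{|\gamma_k|}\Big)\lesssim h^{M-1}\big(1+\delta h^{-3M/2-\kappa}\big).$$
By (IV.1),
$$\mu(\theta\le h)\lesssim h^{M-1}\qquad\text{for }\Lambda^{-0.66}\le h\le1. \tag{IV.2}$$

*(A window of degrees)* We use two facts about $P_l$. The first is Laplace's formula,
$$P_l(\cos\theta)=\mathbb E\,z^l,\qquad z=\cos\theta+iT\sin\theta, \tag{IV.3}$$
where $T$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{M-1}$.

The second is the bound of [13]. The orthonormal polynomials $p_l$ for the weight $(1-s^2)^{\alpha-1/2}$ satisfy $(1-s^2)^\alpha p_l(s)^2\le C(1+\alpha)$, with $C$ absolute. Here $p_l=\sqrt{w(0)d_l}\,P_l$ and $d_l\ge l^{2\alpha}/(2\alpha)!$. Since also $|P_l|\le1$,
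$$|P_l(\cos\theta)|\lesssim(1+l\theta)^{-\alpha}\qquad(0\le\theta\le\pi/2). \tag{IV.4}$$

Assume $k\ge M^{C_0}$, with $C_0$ a sufficiently large constant. Put
$$n=\lceil k^{0.83}\rceil,\qquad\epsilon_1=k^{-0.41},\qquad\epsilon_2=k^{-0.413},\qquad J=\lceil k^{0.411}\rceil,$$
$$g(\zeta)=\zeta^{k-2n}\Big(\frac{1+\zeta^2}2\Big)^{2n}=\sum_{|l-k|\le2n}\chi_l\zeta^l .$$
The weights $\chi_l$ are nonnegative and sum to $1$, and $\chi_k\ge ck^{-0.415}$. On this window, $(k/l)^{\alpha+2}\le2$ and $B(l)\le2B(k)$.

For $|\zeta|\le1$ we have $|1+\zeta^2|/2\le\max(\frac12,|\cos\arg\zeta|)$. Since $n\epsilon_2^2\ge k^{0.004}$,
$$|g(\zeta)|\le|\zeta|^{k/2}k^{-10M}\qquad\text{if }|\zeta|\le1,\ \|\arg\zeta\|\ge\epsilon_2/4. \tag{IV.5}$$
Define the $\pi$-periodic functions
$$Y(\phi)=\sum_l\chi_l(k/l)^{\alpha+2}y_l(x)e^{il\phi},\qquad\tilde Y(\phi)=\sum_l\chi_l(k/l)^{\alpha+2}\gamma_ly_l(x)e^{il\phi}.$$

*($\tilde Y$ is small away from zero)* By (II.3),
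$$\tilde Y(\phi)=\frac{k^{\alpha+2}}\Theta\int u(a)\sum_l\chi_le^{il\phi}P_l(\cos\theta(a))\,d\sigma(a).$$
Let $\epsilon_2/2\le|\phi|\le\pi/2$. If $\theta\ge|\phi|/2$, the inner sum is $\lesssim(k|\phi|)^{-\alpha}$ in modulus by (IV.4). If $\theta<|\phi|/2$, the sum equals $\mathbb E\,g(ze^{i\phi})$ with $|\arg z|\le\theta$, and (IV.5) bounds it by $k^{-10M}$. Hence
$$|\tilde Y(\phi)|\lesssim\delta k^2\|\phi\|^{-\alpha}\qquad\text{if }\|\phi\|\ge\epsilon_2/2. \tag{IV.6}$$

*($Y$ is small near zero)* Let $|\phi|\le\epsilon_1$. Then $Y(\phi)$ is the integral against $\mu$ of
$$\sum_l\chi_l(k/l)^{\alpha+2}e^{il\phi}P_l(\cos\theta)=\frac{k^{\alpha+2}}{\Gamma(\alpha+2)}\int_0^\infty\mathbb E\,g(e^{-\tau}ze^{i\phi})\,\tau^{\alpha+1}d\tau .$$
Suppose $\theta\ge4\epsilon_1$. If $|T|\ge1/2$, then $\theta/2\le|\arg z|\le\pi/2$, so (IV.5) applies. If $|T|<1/2$, then $|z|^{k/2}\le e^{-ck\epsilon_1^2}$. In both cases $|g(e^{-\tau}ze^{i\phi})|\le e^{-\tau k/2}k^{-10M}$, so the displayed sum is $\lesssim k^{-10M}$.

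On $\{\theta<4\epsilon_1\}$, apply (IV.2) and (IV.4) on dyadic shells down to radius $\Lambda^{-0.66}$. We obtain
$$|Y(\phi)|\lesssim k^{-\alpha}\epsilon_1^{\alpha+1}+\Lambda^{-0.66(M-1)}\qquad\text{if }\|\phi\|\le\epsilon_1. \tag{IV.7}$$

*(Transport along an orbit)* Let $\omega=r+\pi/2$ and $X=\sup_l\|y_l\|_\infty/B(l)$. This supremum is finite, because $|y_l|\le1$ and $B(l)\to\infty$. By (II.9), $\gamma_l=\cos(l\omega+\alpha r)+O(M^2/k)$ on the window. So
$$e^{i\alpha r}Y(\phi+\omega)+e^{-i\alpha r}Y(\phi-\omega)=2\tilde Y(\phi)+O(M^2XB(k)/k). \tag{IV.8}$$

Fix any $\phi_0$. By (T3), the midpoints $\phi_0+(2j+1)\omega$, $-J\le j<J$, are $\epsilon_2$-separated modulo $\pi$. So at most one has $\|\cdot\|<\epsilon_2/2$. Starting at $\phi_0$, walk in steps of $2\omega$ or of $-2\omega$, choosing the direction that avoids this midpoint.

Within $J$ steps the walk reaches a point with $\|\phi\|\le\epsilon_1$. Indeed, Dirichlet's theorem gives a reduced fraction $j'/j$ with $j\le J$ and $|2r/\pi-j'/j|\le1/(jJ)$. By (T3),
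$$j\ge(M^{-C}J/\pi)^{1/(1+\kappa)}\ge2\pi/\epsilon_1 .$$
Modulo $\pi$, the first $j$ points of the walk are within $\pi/J$ of the points of a full grid of spacing $\pi/j$. This proves the claim.

By separation, the sum of $\|\phi\|^{-\alpha}$ over the midpoints crossed is $\lesssim\epsilon_2^{-\alpha}$. Apply (IV.8) at each step, and then (IV.6) and (IV.7):
$$|Y(\phi_0)|\le M^{CM}\big(k^{-\alpha}\epsilon_1^{\alpha+1}+\Lambda^{-0.66(M-1)}+\delta k^2\epsilon_2^{-\alpha}\big)+CM^2JXB(k)/k .$$

The number $\chi_ky_k(x)$ is a Fourier coefficient of $Y$, so $|y_k(x)|\le Ck^{0.415}\sup|Y|$. Use (IV.1), together with $\Lambda^{-\tau}\le k^{-\tau}(1+k/\Lambda)^M$ for $0\le\tau\le M$. After multiplication by $k^{0.415}$, the three terms in parentheses are $\lesssim(1+k/\Lambda)^M$ times
$$k^{0.005-1.41\alpha},\qquad k^{-0.245-1.32\alpha},\qquad k^{0.416-1.587\alpha}.$$
Each exponent is at most $-1-1.008\alpha$, because $\alpha\ge5/2$. Thus
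$$\|y_k\|_\infty/B(k)\le M^{CM}+CM^2k^{-0.174}X\le M^{CM}+X/2 .$$
For $k<M^{C_0}$, the left side is $\lesssim1$ because $|y_k|\le1$. Taking the supremum over $k$ gives $X\lesssim1$. ∎

We can now finish the proof of the theorem. By Lemma IV.3, (II.3) and (T2),
$$E\lesssim\delta\sum_{k\le CM\Lambda}\frac{k^\alpha\|y_k\|_\infty}{|\gamma_k|}\lesssim\delta\max_{k\le CM\Lambda}k^{\alpha+1+\kappa}\|y_k\|_\infty .$$
For $k\le\sqrt\Lambda$, use $\|y_k\|_\infty\le\delta/|\lambda_k|\lesssim\delta k^{\alpha+3+\kappa}$. The quantity being maximized is then $\lesssim\Lambda^{-\alpha+2\kappa}$. For the remaining $k$, it is $\lesssim\Lambda^{-0.004\alpha+\kappa/2}$ by Lemma IV.4. With (IV.1), this gives $E\lesssim E\Lambda^{-0.003\alpha}$. Since $E>0$ and $\alpha\ge M/3$, we conclude that $\Lambda\le M^C$. ∎

## V. $M$ Is Large, $p$ Is Typical

**Theorem V.1.** *For every typical $p$, and hence for almost every $p$, there is an $M_0(p)$ such that $\sigma$ is the unique maximizer of $\Phi_p$ whenever $M\ge M_0(p)$.*

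**Proof.** Suppose that there is a competitor $\mu$ for each $M$ in an infinite sequence. All limits below are taken along this sequence. We show that $b$ is exponentially small, and then reach a contradiction with the help of Theorem IV.1.

### A. (The Covariance Is Nearly Flat)

We first show that $b_2\to0$, using the random projection argument of Sudakov and of Diaconis and Freedman [14].

Let $\Sigma=\int aa^Td\mu$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $M^{-1/2}$. Since $\operatorname{tr}\Sigma=1$, the rank of $\Pi$ is at least $M-\sqrt M$, and $\iint\langle\Pi a,\Pi a'\rangle^2d\mu\,d\mu\le M^{-1/2}$. Pass to a subsequence on which the law of $|\Pi a|$ converges to that of a variable $\varrho\in[0,1]$.

Let $G$ be a standard Gaussian vector in the range of $\Pi$. The variable $\int e^{i\xi\langle a,G\rangle}d\mu(a)$ has mean $\int e^{-\xi^2|\Pi a|^2/2}d\mu$. Its variance is at most
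$$\xi^2\iint|\langle\Pi a,\Pi a'\rangle|\,d\mu\,d\mu\le\xi^2M^{-1/4}.$$
So the law of $\langle a,G\rangle$ given $G$ converges weakly in probability to that of $\varrho Z$, where $Z$ is an independent standard normal.

Let $\mathcal F(X)$ be the integral over $(0,p)$ of the quantile function of $X^2$. It is weakly continuous in the law of $X$, because $p<1$. Given $G$, we have $\mathcal F(\langle a,G\rangle)\ge|G|^2\Phi_p(\sigma)$, and the right side tends to $\mathcal F(Z)$ in probability. Therefore $\mathcal F(\varrho Z)\ge\mathcal F(Z)$.

On the other hand, keeping the fraction $p$ of outcomes with smallest $|Z|$ shows that $\mathcal F(\varrho Z)\le\mathbb E\varrho^2\,\mathcal F(Z)$. So $\varrho=1$ and $\operatorname{tr}\Pi\Sigma\to1$. Consequently
$$b_2\le\operatorname{tr}\Sigma^2\le M^{-1/2}+(1-\operatorname{tr}\Pi\Sigma)^2\to0 .$$

### B. (Every Harmonic Is Exponentially Small)

**Lemma V.2.** *With $c_0=e^{-32}$, we have $b\le e^{-c_0M}$ for large $M$.*

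**Proof.** We begin with a positivity bound of Delsarte type. By (IV.3), for $k\ge m$,
$$|P_k(s)|\le\mathbb E\big(T^2+(1-T^2)s^2\big)^{m/2}.$$
Even powers of $s$ are positive definite on the sphere and equal $1$ at $s=1$. So they, and hence the right side, are convex combinations of $1,P_2,P_4,\dots$. By (III.1), the coefficient of $1$ on the right side is $\int(x_1^2+x_2^2)^{m/2}d\sigma\le(m/M)^{m/2}$. Integrating against $\mu\times\mu$ gives
$$b\le\max_{k\le m}b_k+(m/M)^{m/2}.$$
Taking $m=2$ shows that $b\to0$.

A spherical harmonic of degree $k$ satisfies $\|f\|_4\le3^{k/2}\|f\|_2$ in every dimension [15]. By duality, (II.2), the bound $|u|\le t^2$, and Lemma IV.2 with $V=b$,
$$\ell_k^2b_k\le3^k\|u/t^2\|_{4/3}^2\le3^k(\delta/t^2)^{3/2}\le C3^kb^{4/3}.$$
Therefore
$$b\le C3^mb^{4/3}\max_{k\le m}\ell_k^{-2}+(m/M)^{m/2}. \tag{V.1}$$
For fixed $m$, the first term is $o(b)$ by (T1). So $b$ tends to zero faster than any power of $1/M$.

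Suppose $b>e^{-c_0M}$, and take the largest even $m$ with $3^m\le b^{-1/6}$. For large $M$, we have $\frac18\log(1/b)\le m\le c_0M$. Then (V.1) and (T1) give $b\le M^Cb^{7/6}+b^2$. This is impossible for large $M$. ∎

### C. (The Linear Term Cannot Concentrate)

**Lemma V.3.** *For large $M$, we have $\|u\|_4^4\le e^{-cM}E$.*

**Proof.** Regard $\nu$ as a measure on $\mathbb R^M$, with Fourier transform $\hat\nu$. Put $I_j(\xi)=\int|\hat\nu(\xi x)|^jd\sigma(x)$. The Fourier transform of $(t^2-s^2)_+$ is at most $C/(1+\xi^2)$ in modulus. So Fourier inversion and Jensen's inequality give
$$\|u\|_4^4\le C\int_0^\infty I_4\,\xi^{-2}d\xi .$$
By Plancherel's theorem on the line and (II.8),
$$\int_0^\infty I_2\,\xi^{-2}d\xi=\frac\pi2\int_0^1\|H_\nu(\cdot,s)\|_2^2\,ds\le CME .$$
It therefore suffices to prove
$$\int_0^\infty I_4\,\xi^{-2}d\xi\le e^{-cM}\int_0^\infty I_2\,\xi^{-2}d\xi. \tag{V.2}$$

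*(Low frequencies)* Since $s^m$ is a convex combination of $1,P_2,\dots,P_m$ and $|y_k|\le\sqrt b$,
$$\Big|\int\langle a,x\rangle^md\nu\Big|\le e^{-c_0M/2}\qquad(x\in S). \tag{V.3}$$
The odd moments vanish. Summing the Taylor series gives $|\hat\nu(\xi x)|\le e^{-c_0M/4}$ for $0\le\xi\le c_0M/4$. This handles that range in (V.2).

*(A convolution bound)* Put $\rho_0=8/c_0$, and let $\mu'$ be either $\mu$ or $\sigma$. For $|y|\le\rho_0+2$, Markov's inequality and (V.3) give
$$\mu'\{a:|\langle a,y\rangle|\ge\tfrac12\}\le(2\rho_0+4)^m\big((m/M)^{m/2}+e^{-c_0M/2}\big).$$
Taking $m$ near a sufficiently small multiple of $M$ bounds this by $\eta=e^{-cM}$.

Let $\Psi,\Psi'\in L^2(\mathbb R^M)$ be supported in the ball of radius $\rho_0+2$. We have $\langle y+a,a\rangle-\langle y,a\rangle=1$, so one of these inner products has modulus at least $1/2$. Split the next integral according to which one does, and apply Cauchy–Schwarz to each part:
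$$\iint|\Psi(y)\Psi'(y+a)|\,dy\,d\mu'(a)\le2\sqrt\eta\,\|\Psi\|_2\|\Psi'\|_2 .$$
Hence, if $\Psi$ is supported in the ball of radius $\rho_0+1$,
$$\|\nu*\Psi\|_2^2\le16\eta\|\Psi\|_2^2. \tag{V.4}$$

*(High frequencies)* Let $g$ be the function $(1-|y|^2)_+$, normalized in $L^2(\mathbb R^M)$. Let $X$ be the length of a random vector with density $(2\pi)^{-M}|\hat g|^2$. Then
$$\mathbb EX^2=\|\nabla g\|_2^2=M(M+4)/2\le M^2 .$$
The unit ball has volume at most $2^M$, so $|\hat g|^2\le2^M$ and $\Pr(X\le1)\le(2/\pi)^M\le1/4$. Thus $\Pr(1\le X\le2M)\ge1/2$. It follows that
$$\Omega(\xi)=\mathbb E[X\mathbf 1_{X\le\rho_0\xi}]$$
is at most $M$ everywhere, and is at least $1/2$ for $\xi\ge c_0M/4$.

Apply (V.4) to $\Psi=\nu*g(\cdot/\rho)$ with $0<\rho\le\rho_0$. By Plancherel's theorem it reads
$$\mathbb E\,I_4(X/\rho)\le16\eta\,\mathbb E\,I_2(X/\rho).$$
Integrate over $\rho\in(0,\rho_0)$ and substitute $\xi=X/\rho$:
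$$\int_0^\infty I_4\,\Omega\,\xi^{-2}d\xi\le16\eta\int_0^\infty I_2\,\Omega\,\xi^{-2}d\xi .$$
The bounds on $\Omega$ now give the remaining part of (V.2). ∎

We return to the theorem. By Theorem IV.1, $\Lambda\le M^C$. So Lemma IV.2 gives $\|u\|_1\le M^CE$. Also, (II.2), (T1) and Lemma IV.3 give
$$\|u\|_2^2=t^4\sum_k\ell_k^2b_k\ge M^{-C}\sum_{k\le CM\Lambda}b_k\ge M^{-C}E .$$
But Hölder's inequality and Lemma V.3 give
$$\|u\|_2^2\le\|u\|_1^{2/3}\|u\|_4^{4/3}\le M^Ce^{-cM}E .$$
Since $E>0$, these bounds contradict each other for large $M$. ∎

In terms of matrices, the theorem says the following. Let $p$ be typical and $M\ge M_0(p)$. For every $N$, every $K\le pN$, and every $M\times N$ matrix with unit-normed columns,
$$W_K(A)<N\int_{-t}^ts^2w(s)\,ds .$$
As $N\to\infty$ with $K/N\to p$, a sequence of matrices attains this bound asymptotically if and only if the vectors $\pm a_i$ become equidistributed. This follows from uniqueness, compactness and the continuity of $\Phi$.

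## VI. Conclusion and Future Work

For almost every survival fraction, we have determined the optimal large sensing design and its value in all sufficiently high dimensions. By Fatou's lemma, the measure of $U_M$ tends to $1$. Yet the failure of uniformity found in [1] for three sensors in the plane has a counterpart in every dimension, on an open dense set of fractions. By Baire's theorem, there is even a dense set of fractions for which the uniform design is optimal in no dimension $M\ge2$.

Several questions remain open. Our $M_0(p)$ is not explicit, and we do not decide whether a specified fraction such as $1/2$ is typical. For $7\le M<M_0(p)$ we prove only local optimality. For $M=5$ and $6$, the resonances of Lemma III.2 do not occur at typical fractions, but the exponents in Lemma IV.4 are not strong enough to prove local optimality. Finally, for $M\ge3$ the worst condition number is a different objective from $W_K$, and we have not treated it.

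## References

[1] H. K. Achanta, S. Dasgupta and W. Xu, "Sensing with optimal matrices," arXiv:1206.0277.

[2] M. Fickus and D. G. Mixon, "Numerically erasure-robust frames," arXiv:1202.4525.

[3] M. Fickus, J. Jasper, D. G. Mixon and J. Peterson, "Group-theoretic constructions of erasure-robust frames," arXiv:1210.0139.

[4] S. Steinerberger, "Quantile-based random Kaczmarz for corrupted linear systems of equations," arXiv:2107.05554.

[5] M. J. Colbrook and G. Stepaniants, "Numerical linear algebra, explained: twenty problem resolutions," arXiv:2611.40370.

[6] P. Ungar, "Freak theorem about functions on a sphere," *J. London Math. Soc.*, vol. 29, 1954.

[7] B. Rubin, "Generalized Minkowski–Funk transforms and small denominators on the sphere," *Fract. Calc. Appl. Anal.*, vol. 3, 2000.

[8] R. Han and Y. Rahimi, "On the small denominator problem for generalized Minkowski–Funk transforms," arXiv:2601.09547.

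[9] D. Bilyk, M. Mastrianni and S. Steinerberger, "Single radius spherical cap discrepancy via gegenbadly approximable numbers," arXiv:2308.00694.

[10] G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.

[11] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press.

[12] J. W. S. Cassels, "Some metrical theorems in Diophantine approximation I," *Proc. Cambridge Philos. Soc.*, vol. 46, 1950.

[13] T. Erdélyi, A. P. Magnus and P. Nevai, "Generalized Jacobi weights, Christoffel functions, and Jacobi polynomials," *SIAM J. Math. Anal.*, vol. 25, 1994.

[14] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.

[15] W. Beckner, "Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$," *Proc. Natl. Acad. Sci. USA*, vol. 89, 1992.
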